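# A short proof of strong consistency for the nearest neighbor partitioning estimate of the local variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferrario and Walk showed that a partitioning estimate of the local variance, built from first and second nearest neighbors in an i.i.d. sample, is strongly $L_1$-consistent if the response $Y$ is bounded. We give a short proof in which the only concentration tool is Hoeffding's inequality for independent summands. The cells must shrink locally, and the number of cells meeting a ball need only be $o(n)$. The same lemmas give the known rate for cubic partitions (for bounded $X$ and $Y$, with Lipschitz regression and local variance functions). They also give strong consistency of the residual variance estimate under $\mathbf E\{Y^2\}<\infty$, which Ferrario and Walk stated as an open problem. Distances are measured in a norm, and either $X$ has no atoms or ties are broken by an added uniform coordinate.

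*Key words:* local variance, residual variance, nearest neighbors, partitioning estimate, strong consistency, Hoeffding's inequality.

*AMS Subject classification:* 62G05, 62G20.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, with $\mathbf E\{Y^2\}<\infty$, and let $\mu$ be the distribution of $X$. The best mean square predictor of $Y$ from $X$ is the regression function $m(x):=\mathbf E\{Y\mid X=x\}$. Its accuracy at a point and on average is described by the **local variance** and the **residual variance**,
$$\sigma^2(x):=\mathbf{Var}\{Y\mid X=x\},\qquad V:=\mathbf E\{\sigma^2(X)\}=\min_f\mathbf E\{(Y-f(X))^2\}.\tag{1}$$
Both are to be estimated from the first $n$ observations.

An estimate $V_n$ of $V$ using two nearest neighbors is due to Evans and Jones [6] and was analyzed by Liitiäinen et al. [13, 14]. Ferrario and Walk [8] localized it by partitioning. Their main theorem ([8], Theorem 3.1) states that the resulting estimate of $\sigma^2$ is strongly $L_1$-consistent for bounded $Y$, if the cells shrink locally and about $n^\rho$ of them meet each ball, $0<\rho<1/2$. For extensions to censored data see Ferrario [7]. Related nearest neighbor statistics are treated by Devroye et al. [4, 5] and by Azadkia and Chatterjee [1].

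The proof in [8], the simplest earlier one that we know, passes to an auxiliary estimate with deterministic denominators. Its bias is handled by the convergence of nearest neighbors, Stone's integral inequality and two approximations by continuous functions. Its fluctuation is handled by the Efron-Stein inequality and then by McDiarmid's inequality. Both require following the changes of the neighbor relation when an observation is resampled.

Here the neighbor relation is held fixed, by conditioning on $X_1,\dots,X_n$. The bias is then bounded by counting exceptional indices, and the noise splits into a bounded number of sums of independent variables. No auxiliary estimate, variance bound or resampling is needed, and no lemma of [8] is assumed.

The individual devices are known:

- The conditional mean formula (4) is from [13, 14].
- Lemma 2.2, which we prove in full, is the cone argument of Stone [16]. See also Bickel and Breiman [2] and, for general norms, Collins et al. [3].
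- Lusin's theorem is applied to nearest neighbors in [1], and covering arguments for neighbor distances occur in Kulkarni and Posner [12].
- Splitting a sum into independent classes goes back to Hoeffding [10] and was developed by Janson [11].
- The union bound over signs of cells is standard for histograms (see Lugosi and Nobel [15]), as is truncation at a fixed level in regression (see Györfi et al. [9], Chapter 23).

Section 2 contains three lemmas and shows that $V_n\to V$ a.s. for square integrable $Y$. This includes Theorems 2.1 and 2.5 of [8] and answers the question posed after the latter. In Section 3 we deduce the main theorem from the three lemmas, for bounded $Y$ and with $o(n)$ in place of $n^\rho$. In Section 4 the same inequalities give the rate of [8], Theorem 4.1, under the boundedness and Lipschitz conditions imposed there.

## 2 Residual Variance Estimation

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. (In [8] the distance is called a metric, but the nearest neighbor lemmas used there are quoted from the Euclidean setting of [9].) For $n\ge3$ and $i\le n$, let $i'$ and $i''$ be the indices of the first and second nearest neighbor of $X_i$ among the $X_j$, $j\le n$, $j\ne i$. Equal distances are ordered by index.

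We assume throughout that **$\mu$ has no atoms**, so that the $X_i$ are a.s. distinct. This follows from the standing assumption of [8] that ties have probability zero. Remark 4.2 covers arbitrary $\mu$ under the randomized tie breaking of [8].

Suppressing the dependence on $n$, put
$$T_i:=\{i,i',i''\},\qquad W_i:=(Y_i-Y_{i'})(Y_i-Y_{i''}).$$
The estimate of the residual variance is
$$V_n:=\frac1n\sum_{i=1}^nW_i .$$

**Theorem 2.1** *If $\mu$ has no atoms and $\mathbf E\{Y^2\}<\infty$, then $V_n\to V$ a.s. In particular, the arithmetic means of $(V_n)$ converge to $V$ a.s.*

Besides the strong law of large numbers and the Borel-Cantelli lemma, the paper uses two textbook results.

*Lusin's theorem.* If $g:\mathbb R^d\to\mathbb R$ is Borel measurable and $\epsilon>0$, there is a compact set $K$ with $\mu(K^c)\le\epsilon$ such that the restriction of $g$ to $K$ is continuous, hence uniformly continuous.

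*Hoeffding's inequality* ([10], Theorem 2). If $U$ is a sum of at most $n$ independent centered random variables with values in $[-2,2]$, then
$$\mathbf P\{U>nt\}\le e^{-nt^2/8}\qquad(t>0).\tag{2}$$

Multiplying $Y$ by $a$ multiplies $V$, $\sigma^2$ and all $W_i$ by $a^2$. For bounded $Y$ we may therefore assume, with suitable versions of $m$ and $\sigma^2$, that
$$|Y|\le\tfrac12,\qquad |m|\le\tfrac12,\qquad 0\le\sigma^2\le1.\tag{3}$$

Given $X_1,\dots,X_n$, the indices $i,i',i''$ are fixed and distinct, and the $Y_j$ are independent with means $m(X_j)$ and variances $\sigma^2(X_j)$. The two factors of $W_i$ thus have conditional covariance $\sigma^2(X_i)$. Adding the product of their conditional means gives the conditional mean of $W_i$, so that
$$W_i=\sigma^2(X_i)+b_i+\xi_i,\tag{4}$$
where
$$b_i:=(m(X_i)-m(X_{i'}))(m(X_i)-m(X_{i''})),\qquad \xi_i:=W_i-\mathbf E\{W_i\mid X_1,\dots,X_n\}.$$
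Under (3),
$$|W_i|\le1,\qquad|\xi_i|\le2,\qquad|b_i|\le|m(X_i)-m(X_{i'})|\le1 .$$

The first lemma limits the overlap of the triples. The other two use it to control the bias terms $b_i$ and the noise terms $\xi_i$.

**Lemma 2.2** *There is an integer $\gamma$, depending only on $d$ and the norm, such that a.s. each index belongs to at most $\gamma$ of the triples $T_1,\dots,T_n$.*

**Proof** Cover the unit sphere by finitely many sets of diameter less than 1, say $\kappa$ of them. Fix $j$, and for $i\neq j$ write $X_i=X_j+r_ie_i$ with $r_i>0$ and $\|e_i\|=1$. If $e_i$ and $e_k$ lie in the same covering set and $r_k\le r_i$, then
$$\|X_i-X_k\|\le(r_i-r_k)+r_k\|e_i-e_k\|<r_i=\|X_i-X_j\|.$$
Among any three indices with directions in one covering set, take an index $i$ with the largest $r_i$. Two sample points are strictly closer to $X_i$ than $X_j$ is, so $j\notin T_i$. Each covering set therefore accounts for at most two triples containing $j$. Counting $T_j$ as well, we can take $\gamma=2\kappa+1$. ∎

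Let $\mu_n$ be the empirical distribution of $X_1,\dots,X_n$. For compact $K$, let $M(K,\delta)<\infty$ be the largest number of points of $K$ with mutual distances greater than $\delta$. Set
$$B_n:=\frac1n\sum_{i=1}^n|b_i|.$$

**Lemma 2.3** *Assume (3). Let $K$ be compact, and let $\epsilon,\delta>0$ be such that $|m(x)-m(z)|\le\epsilon$ for all $x,z\in K$ with $\|x-z\|\le\delta$. Then a.s.*
$$B_n\le\epsilon+\gamma\mu_n(K^c)+\frac{M(K,\delta)}n.\tag{5}$$
*Consequently, (3) alone implies $B_n\to0$ a.s.*

**Proof** By Lemma 2.2, at most $\gamma n\mu_n(K^c)$ triples contain an index $j$ with $X_j\notin K$. The points $X_i\in K$ with $\|X_i-X_{i'}\|>\delta$ have mutual distances greater than $\delta$, so there are at most $M(K,\delta)$ of them. For these two kinds of indices $i$ use $|b_i|\le1$. For all others $|b_i|\le\epsilon$. This proves (5).

Given $\epsilon>0$, Lusin's theorem provides such $K$ and $\delta$ with $\mu(K^c)\le\epsilon$. By (5) and the strong law, $\limsup B_n\le(1+\gamma)\epsilon$ a.s. Let $\epsilon\to0$ along a sequence. ∎

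**Lemma 2.4** *Assume (3), and put $q:=3\gamma$ and $c:=1/(8q^2)$. For every measurable $f:\mathbb R^d\to[-1,1]$ and every $t>0$,*
$$\mathbf P\Big\{\frac1n\sum_{i=1}^nf(X_i)\xi_i>t\Big\}\le q\,e^{-cnt^2}.$$

**Proof** Condition on $X_1,\dots,X_n$. By Lemma 2.2 each triple meets fewer than $q$ others. We can thus color $T_1,\dots,T_n$ one after another with $q$ colors so that triples of the same color are disjoint.

The summand $f(X_i)\xi_i$ is centered, lies in $[-2,2]$ and depends only on $(Y_j)_{j\in T_i}$. Hence the summands of each color are independent. If the whole sum exceeds $nt$, the sum over some color exceeds $nt/q$. Apply (2) to each color and take expectations. ∎

**Proof of Theorem 2.1** In the first step let $Y$ be bounded, and assume (3). Average (4) over $i$. The average of the $\sigma^2(X_i)$ tends to $V$ a.s. by the strong law. That of the $b_i$ tends to 0 a.s. by Lemma 2.3. That of the $\xi_i$ tends to 0 a.s. by Lemma 2.4 with $f\equiv\pm1$ and the Borel-Cantelli lemma.

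In the second step let $Y$ be square integrable. For $u,v\in\mathbb R^n$ put
$$|u|_n^2:=\frac1n\sum_{i=1}^nu_i^2,\qquad Q(u,v):=\frac1n\sum_{i=1}^n(u_i-u_{i'})(v_i-v_{i''}).$$
Lemma 2.2 gives
$$\sum_i(u_i-u_{i'})^2\le2\sum_i\sum_{j\in T_i}u_j^2\le2\gamma\sum_ju_j^2,$$
and likewise with $i''$. By the Cauchy-Schwarz inequality, $|Q(u,v)|\le2\gamma|u|_n|v|_n$.

For $L\in\mathbb N$ let $V^L$ and $V_n^L$ be the residual variance and its estimate for the response $Y^L:=Y1_{\{|Y|\le L\}}$. With $y:=(Y_i)_{i\le n}$ and $y^L:=(Y_i^L)_{i\le n}$,
$$|V_n-V_n^L|=|Q(y-y^L,y)+Q(y^L,y-y^L)|\le4\gamma\,|y|_n\,|y-y^L|_n .$$
The first step and the strong law yield
$$\limsup_{n\to\infty}|V_n-V|\le4\gamma\sqrt{\mathbf E\{Y^2\}\,\mathbf E\{(Y-Y^L)^2\}}+|V^L-V|\quad a.s.$$
By (1), $\sqrt V$ is the $L_2$-distance of $Y$ from the space of square integrable functions of $X$. Hence
$$\big|\sqrt{V^L}-\sqrt V\big|^2\le\mathbf E\{(Y-Y^L)^2\}\to0\qquad(L\to\infty),$$
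and the assertion follows. ∎

## 3 Local Variance Estimation: Strong Consistency

Let $\mathcal P_n$ be a finite or countable partition of $\mathbb R^d$ into Borel sets, and let $A_n(x)$ be the cell containing $x$. The estimate of Ferrario and Walk is
$$\sigma_n^2(x):=\frac{\sum_{i=1}^nW_i1_{A_n(x)}(X_i)}{\sum_{i=1}^n1_{A_n(x)}(X_i)},\tag{6}$$
with the usual convention $0/0:=0$.

**Theorem 3.1** *Let $\mu$ have no atoms and let $Y$ be bounded. Suppose that for each ball $S$ centered at the origin*
$$\sup\{\operatorname{diam}A:\ A\in\mathcal P_n,\ A\cap S\ne\emptyset\}\to0\tag{7}$$
*and*
$$\#\{A\in\mathcal P_n:\ A\cap S\ne\emptyset\}=o(n).\tag{8}$$
*Then*
$$\int|\sigma_n^2(x)-\sigma^2(x)|\,\mu(dx)\to0\quad a.s.$$

The proof rests on the following bound, which will also give the rate.

**Lemma 3.2** *Assume (3). Let $K$ be a nonempty compact set meeting $l_n<\infty$ cells of $\mathcal P_n$. Let $\omega_n$ be the supremum of $|\sigma^2(x)-\sigma^2(z)|$ over all $x,z\in K$ lying in a common cell. Then*
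$$\int|\sigma_n^2-\sigma^2|\,d\mu\le2\mu(K^c)+\mu_n(K^c)+2\omega_n+B_n+R_n,\tag{9}$$
*where the random variable $R_n\ge0$ satisfies*
$$\mathbf P\{R_n>3t\}\le(q+1)\,2^{l_n}e^{-cnt^2}\qquad(t>0).\tag{10}$$

**Proof** Sums over $A$ run over the $l_n$ cells meeting $K$. Set $R_n:=2G_n+H_n$, where
$$G_n:=\sum_A|\mu_n(A)-\mu(A)|,\qquad H_n:=\frac1n\sum_A\Big|\sum_{i:X_i\in A}\xi_i\Big|.$$
Choose $x_A\in A\cap K$ and put $\Delta_A:=\sigma_n^2(x_A)-\sigma^2(x_A)$. Since $\sigma_n^2$ is constant on cells and $|\sigma_n^2-\sigma^2|\le2$,
$$\begin{aligned}\int|\sigma_n^2-\sigma^2|\,d\mu&\le2\mu(K^c)+\omega_n+\sum_A\mu(A)|\Delta_A|\\&\le2\mu(K^c)+\omega_n+2G_n+\sum_A\mu_n(A)|\Delta_A|.\end{aligned}$$
By (4) and (6),
$$\mu_n(A)\Delta_A=\frac1n\sum_{i:X_i\in A}\big(\sigma^2(X_i)-\sigma^2(x_A)+b_i+\xi_i\big),$$
both sides being 0 if $A$ contains no observation. For $X_i\in A$ we have $|\sigma^2(X_i)-\sigma^2(x_A)|\le\omega_n+1_{K^c}(X_i)$. Therefore
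$$\sum_A\mu_n(A)|\Delta_A|\le\omega_n+\mu_n(K^c)+B_n+H_n,$$
which gives (9).

Now let $f$ range over the $2^{l_n}$ functions $\sum_As_A1_A$ with signs $s_A\in\{-1,1\}$. Then
$$G_n=\max_f\frac1n\sum_{i=1}^n\big(f(X_i)-\mathbf Ef(X)\big),\qquad H_n=\max_f\frac1n\sum_{i=1}^nf(X_i)\xi_i .$$
If $R_n>3t$, one of these maxima exceeds $t$. Apply (2) to each sum in the first maximum and Lemma 2.4 to each sum in the second. Since $c\le1/8$, the union bound gives (10). ∎

**Proof of Theorem 3.1** Assume (3) and let $0<\epsilon<1$. By Lusin's theorem, choose a compact $K$ with $\mu(K^c)\le\epsilon$ on which $\sigma^2$ is uniformly continuous.

In (9), $\omega_n\to0$ by (7), $B_n\to0$ a.s. by Lemma 2.3, and $\mu_n(K^c)\to\mu(K^c)$ a.s. by the strong law. By (8), $l_n=o(n)$, so the bound (10) is summable over large $n$ for every $t>0$. Hence $R_n\to0$ a.s. Altogether,
$$\limsup_{n\to\infty}\int|\sigma_n^2-\sigma^2|\,d\mu\le3\epsilon\quad a.s.$$
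Let $\epsilon\to0$ along a sequence. ∎

**Remark 3.3** In (8), $o(n)$ cannot be replaced by $O(n)$. Take $X$ uniform on $[0,1)$, an independent symmetric sign $Y$, and the cells $[j/n,(j+1)/n)$, $j\in\mathbb Z$. Then $\sigma^2=1$, while $\sigma_n^2=0$ on cells without observations. The expected $L_1$ error is thus at least $(1-1/n)^n\to1/e$. The error is bounded, so it does not tend to 0 a.s.

## 4 Rate of Convergence

Under Lipschitz conditions, inequalities (5), (9) and (10) give Theorem 4.1 of [8] directly. No moment bound for nearest neighbor distances is needed.

**Theorem 4.1** *Let $\mu$ have no atoms, let $X$ and $Y$ be bounded, and let $m$ and $\sigma^2$ be Lipschitz continuous. If $\mathcal P_n$ is a cubic partition with side length $h_n$ of exact order $n^{-1/(d+2)}$, then*
$$\mathbf E\int|\sigma_n^2(x)-\sigma^2(x)|\,\mu(dx)=O\big(n^{-\frac1{d+2}}\big).$$

**Proof** We may assume (3), because clipping $m$ and $\sigma^2$ to the ranges in (3) preserves Lipschitz continuity. Let $K$ be a closed ball with $\mu(K)=1$, so that $\mu_n(K^c)=0$ a.s. Comparing volumes shows that $l_n$ and $M(K,h_n)$ are $O(h_n^{-d})=O(nh_n^2)$.

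The Lipschitz condition on $\sigma^2$ gives $\omega_n=O(h_n)$. If $D>0$ is a Lipschitz constant of $m$, then (5) with $\delta=h_n$ and $\epsilon=Dh_n$ gives $\mathbf EB_n=O(h_n)$.

Finally, with $a_n:=\log((q+1)2^{l_n})$, inequality (10) reads
$$\mathbf P\{cnR_n^2/9>s\}\le\min\{1,e^{a_n-s}\}\qquad(s>0).$$
Integration over $s$ yields $\mathbf E\{cnR_n^2/9\}\le a_n+1$. Thus $\mathbf ER_n=O(\sqrt{l_n/n})=O(h_n)$. Taking expectations in (9) completes the proof. ∎

**Remark 4.2** For arbitrary $\mu$, ties are removed in [8] by passing to $\widetilde X_i:=(X_i,Z_i)$, where the $Z_i$ are uniform on $[0,1]$ and independent of each other and of the data. Suppose that the neighbors are determined by the Euclidean distances of the $\widetilde X_i$, while the cells remain subsets of $\mathbb R^d$. Then Theorems 2.1, 3.1 and 4.1 hold for every $\mu$.

Indeed, the $\widetilde X_i$ are a.s. distinct, so Lemma 2.2 applies in $\mathbb R^{d+1}$. Conditioning on them in place of the $X_i$ leaves (4) and Lemma 2.4 unchanged. In the proof of (5) one counts the indices with $X_i\in K$ and $\|\widetilde X_i-\widetilde X_{i'}\|>\delta$. This replaces $M(K,\delta)$ by $M(K\times[0,1],\delta)$, which is still finite. In the proof of Theorem 4.1 the corresponding term is $O(h_n^{-d-1}/n)=O(h_n)$, so the rate is the same.
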